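# MINIMUM ENTROPY PURSUIT: THE EXACT COST OF FITTING NOISE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Lagrangian minimum entropy pursuit (Lagrangian-MEP) estimates a signal by minimizing its empirical entropy plus a weighted squared residual. The weight amounts to a guess $\tau^2$ of the noise variance $\sigma^2$. This paper determines the asymptotic entropy, residual and squared error of the estimate for every fixed $\tau<\sigma$. The setting is a Gaussian sensing matrix, any fixed sampling ratio, a reconstruction grid of growing range, and any stationary ergodic source of finite variance. Limits are taken along subsequences on which the Bayesian mutual information converges. For memoryless sources with a finite third moment, the answer is a single-letter formula. If their MMSE dimension is positive and below both one and the sampling ratio, it gives the noise sensitivity in closed form, and no fixed ratio $\tau/\sigma$ attains the Bayesian sensitivity. The main tool is a coupling, valid for every penalty, that converts measurement noise into source noise.

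***Index Terms*—Universal compressed sensing, empirical entropy, overfitting, noise sensitivity**

## I. INTRODUCTION

A structured signal $X^n\in\mathbb R^n$ can often be estimated from measurements $Y^m=AX^n+\sigma Z^m$ even when $m<n$. A universal decoder has to do so without a model of the structure. It looks instead for a sequence that compresses well and explains the data, and it must choose how to weigh these two goals. If the data receive too much weight, the decoder spends part of its description on the noise.

Jalali and Poor introduced minimum entropy pursuit and proved that, without noise, it recovers $\psi^*$-mixing sources at sampling ratios above their upper information dimension [2]. In [1] they showed that Lagrangian-MEP tolerates vanishing noise. For noise of constant power they bounded the error from above, with $m/n$ growing like $\log\log n$, and left open whether the algorithm is optimal. Zhu, Baron and Duarte [3] conjectured that its error is at most twice the minimum mean square error (MMSE) when the weight matches the noise. Their conjecture follows Donoho's work on denoising [4]; see also [5].

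Exact error formulas are known for convex penalties [6], for correctly specified Bayesian models [7], [8], and for some mismatched log-concave models [9]. Bounds beyond convexity appear in [10]. These results do not cover empirical entropy, which is neither convex nor separable. Overfitting by description-length methods has been quantified in classification [11], [12].

In this paper we solve Lagrangian-MEP, on a grid of growing range, for every fixed weight above the matched one. The algorithm turns out to treat the excess measurement noise as white noise in the source. The variance $w$ of this source noise minimizes an explicit function. The error is twice the MMSE of the resulting auxiliary problem, plus an explicit correction.

The proof rests on a coupling of the two kinds of noise. The noise folding of Arias-Castro and Eldar [13] relates them approximately when $m\ll n$. The coupling here is asymptotically exact at every sampling ratio. Three ingredients are borrowed: isolating an almost invariant subspace, as in [14]; sampling by an exponential race, as in [15]; and adding measurements one at a time, as in [7].

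Section II collects background, and Section III defines the algorithm. Section IV states the results, which are discussed in Section V and proved in the appendices.

### I-A. Notation

Entropies are in nats. For vectors of any length, $\langle u,v\rangle\triangleq u^Tv/n$ and $|u|^2\triangleq\langle u,u\rangle$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm. Superscripts giving the length of a vector are usually dropped. An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

## II. BACKGROUND

Throughout, $\mathbf X$ is stationary and ergodic with $\mathrm EX_1^2<\infty$, and $m/n\to\delta\in(0,\infty)$. The entries of $A\in\mathbb R^{m\times n}$ are i.i.d. $\mathcal N(0,1/n)$. The vectors $N\in\mathbb R^n$ and $Z\in\mathbb R^m$ are standard Gaussian, and $X,A,N,Z$ are independent.

### II-A. Conditional empirical entropy

Let $\hat p_j$ be the empirical law of the length-$j$ windows of a sequence $u$. Then $\hat H_k(u)\triangleq H(V_{k+1}|V^k)$, where $V^{k+1}\sim\hat p_{k+1}$. We use the grid $\mathcal U_b=\{j2^{-b}:j\in\mathbb Z,\ -4^b\le j\le4^b\}$, with

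$$b=b_n\to\infty,\qquad k=k_n\to\infty,\qquad k_nb_n=o(\ln n).$$

The number $e^{-(n-k)\hat H_k(u)}$ is the probability of $u$, given its first $k$ symbols, under its own empirical Markov kernel. There are $e^{o(n)}$ choices of kernel and initial symbols. Hence

$$\sum_{u\in\mathcal U_b^n}e^{-n\hat H_k(u)}\le e^{o(n)}.\tag{1}$$

### II-B. Mutual information

For $w\ge0$ and $s>0$, let $\mathsf M(w,s)$ denote the system

$$S=X+\sqrt w\,N,\qquad Y=AS+\sqrt s\,Z.$$

The actual measurements follow $\mathsf M(0,\sigma^2)$. Define

$$i(w,s)\triangleq\lim\tfrac1nI(S;Y|A).$$

Up to $O(1/n)$, the functions on the right are locally Lipschitz in $(w,s,m/n)$, uniformly in $n$. Every subsequence therefore has a further subsequence along which the limit exists for all $(w,s,\delta)$. **All limits in $n$ are taken along such a subsequence.**

The function $i$ is concave in $1/s$, by the I-MMSE formula [16]. It is concave in $\delta$, because the measurements are i.i.d. given $S$. For memoryless sources no subsequence is needed.

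**Theorem 1** (Barbier et al. [8]; see also [7]). *If $\mathbf X$ is i.i.d. with a finite third moment, then*

$$i(w,s)=\min_{t>0}\Big\{I(S_1;S_1+\sqrt t\,Z_1)+\frac\delta2\Big(\ln\frac{\delta t}s+\frac s{\delta t}-1\Big)\Big\}.$$

### II-C. MMSE dimension

Let $\mathrm{mmse}(v)$ be the MMSE of $X_1$ given $X_1+\sqrt v\,N_1$. The MMSE dimension is $d=\lim_{v\to0}\mathrm{mmse}(v)/v$, when this limit exists. For a mixture of a discrete and an absolutely continuous law, $d$ is the weight of the continuous part [17]. For $\delta>d$, the Bayesian error of a source as in Theorem 1 is asymptotic to $\sigma^2d/(\delta-d)$ as $\sigma\to0$; see [18] and Appendix D.

## III. MINIMUM ENTROPY PURSUIT

Given $\tau>0$, Lagrangian-MEP returns a minimizer $\hat X$ over $\mathcal U_b^n$ of

$$C(u)\triangleq\hat H_k(u)+\frac{|Y-Au|^2}{2\tau^2}.\tag{2}$$

This is the objective of [1], with $\lambda=m/(2n\tau^2\ln2)$. The range of the grid grows with $n$, as in [3], whereas [1] confines it to $[0,1]$. The choice $\tau=\sigma$ gives the universal MAP estimator of [3]. Smaller values of $\tau$ enforce the measurements more strictly.

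## IV. EXACT PERFORMANCE OF MEP IN NOISE

For $w,s>0$, define

$$x(w,s)=\frac{\sigma^2-s-(1-\delta)w}{2w},\qquad c(w,s)=w\,x(w,s)^2,$$

$$G(w,s)=i(w,s)+\frac{\delta s+c(w,s)}{2\tau^2}.$$

When the second argument is omitted, it equals $\tau^2$.

**Theorem 2.** *Let $\mathbf X$ be stationary and ergodic with finite variance, and fix $\delta>0$ and $0<\tau<\sigma$. The set $\mathcal W$ of minimizers of $G(w)$ over $w>0$ is nonempty and compact, and $x(w)>0$ on it. For fixed $\delta$ and $\tau$, it is a single point for all but countably many $\sigma$.*

*Moreover, $\min C\to\min_wG(w)$ in probability, and the distance from*

$$\big(\hat H_k(\hat X),\ |Y-A\hat X|^2,\ |\hat X-X|^2\big)$$

*to the set $\{(i(w),\ \delta\tau^2+c(w),\ D(w)):w\in\mathcal W\}$ tends to zero in probability. Here*

$$D(w)=2\tau^2\Big(\frac\delta{x(w)}-1\Big)+\delta w+\tau^2-\sigma^2.\tag{3}$$

*The same holds for any $\hat X\in\mathcal U_b^n$ with $C(\hat X)-\min C\to0$ in probability.*

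The proof shows that, for $w\in\mathcal W$, the first term of (3) is twice the limiting MMSE of $S$ in $\mathsf M(w,\tau^2)$. Substituting Theorem 1 gives a single-letter formula, in which $h$ is differential entropy.

**Corollary 1.** *If, in addition, $\mathbf X$ is i.i.d. with a finite third moment, then $\mathcal W$ consists of the first coordinates of the minimizers over $(0,\infty)^2$ of*

$$\Psi(w,t)=h\big(X_1+\sqrt{w+t}\,N_1\big)-\frac{1-\delta}2\ln t+\frac{\tau^2}{2t}+\frac{c(w)}{2\tau^2}.$$

At low noise, the source enters only through $d$.

**Theorem 3.** *Let $\mathbf X$ be i.i.d. with a finite third moment and MMSE dimension $0<d<\min(\delta,1)$. Fix $\kappa>0$ and let $\tau^2=\kappa\sigma^2$.*

*(a) Suppose $\kappa<1$. Put $r=(\delta-d)/(1-d)$, and let $\theta$ be the unique root in $(0,\min(1,r))$ of*

$$(1-\theta)(r-\theta)=\kappa(r-\theta^2).$$

*For every $\epsilon>0$ and all sufficiently small $\sigma$, w.h.p. $|\hat X-X|^2/\sigma^2$ is within $\epsilon$ of*

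$$\zeta(\kappa)=\frac{2d+(1-2d)\theta}{\delta-d-(1-d)\theta^2}.\tag{4}$$

*(b) Suppose $\kappa\ge1$. Then*

$$\liminf_{\sigma\to0}\liminf_{n\to\infty}\frac{\mathrm E|\hat X-X|^2}{\sigma^2}\ge\frac d{\delta-d}+\Big(\frac{\sqrt\delta-\sqrt{\delta-d}}{1+\sqrt\delta}\Big)^2.$$

*In both cases the noise sensitivity strictly exceeds the Bayesian value $d/(\delta-d)$.*

The next theorem is the coupling behind Theorem 2. It concerns residuals only, so it applies to least squares with any penalty.

**Theorem 4** (Noise transfer). *Fix $\epsilon,T>0$. In each coupling below, all systems share the same $X$, and $K$ and the $w_j$ do not depend on $n$.*

*(a) Let $0<\tau<\sigma$. There are $w_1,\dots,w_K>0$ and a coupling of $(A,Y)\sim\mathsf M(0,\sigma^2)$ with systems $(A_j,Y_j,S_j)\sim\mathsf M(w_j,\tau^2)$ with the following property. W.h.p., every $u\in\mathbb R^n$ with $|u-X|^2\le T$ has an index $j$ such that*

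$$|Y_j-A_ju|^2+c(w_j)\le|Y-Au|^2+\epsilon,\tag{5}$$

$$\Big|\,|u-X|^2-|u-S_j|^2-(\delta w_j+\tau^2-\sigma^2)\Big|\le\epsilon.\tag{6}$$

*(b) Let $w,s>0$. There is a coupling of $(A',Y')\sim\mathsf M(w,s)$ with $K$ systems $(A_j,Y_j)\sim\mathsf M(0,\sigma^2)$ with the following property. W.h.p., every $u$ with $|u-X|^2\le T$ has an index $j$ such that*

$$|Y_j-A_ju|^2\le|Y'-A'u|^2+c(w,s)+\epsilon.$$

## V. DISCUSSION

For the sources of Theorem 3, the optimality question of [1] has a negative answer at every fixed ratio $\tau/\sigma$. As $\kappa$ falls from one to zero, $\theta$ rises from zero to $\min(1,r)$. For $\delta<1$, the two ends of (4) are

$$\zeta(1^-)=\frac{2d}{\delta-d},\qquad\zeta(0^+)=\frac{\delta+d-2\delta d}{(\delta-d)(1-\delta)}.$$

Thus nearly exact fitting of the measurements costs only a finite factor, which diverges as $\delta\to1$. For example, with $d=0.1$ and $\delta=0.5$, the Bayesian sensitivity is $0.25$, while $\zeta$ runs from $0.5$ to $2.5$. If $d\le1/2$, then (4) increases with $\theta$. If $d>1/2$, it first decreases, so some overfitting lowers the error.

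Theorem 2 also holds for any noise vector $\tilde Z$ such that $(X,\tilde Z)$ is independent of $A$ and $\|\tilde Z\|^2/m\to\sigma^2$ in probability. Indeed, a random rotation of the measurements leaves (2) unchanged and makes the noise $o(1)$-close, in $|\cdot|$, to Gaussian noise. The statement about approximate minimizers then applies.

We do not determine the exact error for $\tau>\sigma$, for $\tau$ tending to zero with $n$, or for a grid confined to $[0,1]$. The cost of computing the minimizer is not addressed.

## APPENDIX A
## PROOF OF THEOREM 4

The proof compares two systems through the optimal values of ridge regression.

Let $(A_0,N_0,Z)$ have the law of $(A,N,Z)$, and put $W=A_0^TA_0$. The spectral law of $W$ converges to the Marchenko–Pastur law $\rho$. Its extreme eigenvalues converge to $\omega_-=(\sqrt\delta-1)_+^2$ and $(1+\sqrt\delta)^2$ [20]. For $\gamma>-\omega_-$, let

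$$\alpha(\gamma)=\int\frac\omega{\omega+\gamma}\,\rho(d\omega),\qquad\xi(\gamma)=\delta-\alpha(\gamma).$$

The Marchenko–Pastur equation reads $\gamma\alpha=\xi(1-\delta+\xi)$. Both $\xi$ and $\gamma\alpha$ have positive derivatives, so $1-\delta+2\xi>0$.

For $\phi=(w,s)$, put $y_\phi=\sqrt wA_0N_0+\sqrt sZ$ and $L_\phi(e)=|y_\phi-A_0e|^2$. W.h.p., $L_\phi(e)+\gamma|e|^2$ is minimized at $v=(W+\gamma I)^{-1}A_0^Ty_\phi$. Concentration of Gaussian quadratic forms gives, in probability,

$$\begin{gathered}L_\phi(v)+\gamma|v|^2\to\psi_\phi(\gamma)\triangleq s\xi+w\xi(1-\delta+\xi),\\|v|^2\to\int\frac{s\omega+w\omega^2}{(\omega+\gamma)^2}\,\rho(d\omega)=\psi_\phi'(\gamma),\qquad\langle N_0,v\rangle\to\sqrt w\,\alpha.\end{gathered}\tag{7}$$

Write $\psi_o$ and $L_o$ for the case $\phi=o\triangleq(0,\sigma^2)$. Completing the square gives

$$\psi_{(w,s)}(\gamma)+c(w,s)-\psi_o(\gamma)=w\big(\xi(\gamma)-x(w,s)\big)^2.\tag{8}$$

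For $\tau<\sigma$, define the positive decreasing function

$$w(\gamma)=\frac{\sigma^2-\tau^2}{1-\delta+2\xi(\gamma)}.$$

For $\phi=(w(\gamma),\tau^2)$, the square in (8) vanishes at $\gamma$. Therefore

$$\psi_\phi(\gamma)+c(w(\gamma))=\psi_o(\gamma),\qquad\psi_\phi'(\gamma)=\psi_o'(\gamma).\tag{9}$$

**Lemma 1.** *Fix $\phi$ and $\epsilon,T>0$. Let $\phi(\gamma)$ equal $o$ for all $\gamma$, or $(w(\gamma),\tau^2)$ for all $\gamma$. There are constants $\gamma_1,\dots,\gamma_K$ and orthogonal matrices $O_1,\dots,O_K$, depending on $(A_0,N_0,Z)$, with the following property. Write $\phi_j=\phi(\gamma_j)=(w_j,s_j)$. W.h.p., every $e$ with $|e|^2\le T$ has an index $j$ such that*

$$L_{\phi_j}(O_je)-\psi_{\phi_j}(\gamma_j)\le L_\phi(e)-\psi_\phi(\gamma_j)+\epsilon,$$

$$\big|\sqrt{w_j}\langle N_0,O_je\rangle-w_j\alpha(\gamma_j)\big|\le\epsilon.$$

*Proof.* Put $\gamma_0=-\omega_-+\epsilon/(2(\sqrt T+1)^2)$, and let $\eta\in(0,1)$. Since $\phi(\gamma)$ is bounded on $[\gamma_0,\infty)$, the constants in $O(\eta)$ below do not depend on $\eta$.

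*Target vectors.* The function $\psi_o'$ decreases continuously to zero. For each $r\in\{\eta,2\eta,\dots\}$ with $r\le\sqrt T+1$, let $\gamma_r\ge\gamma_0$ solve $\psi_o'(\gamma_r)=r^2$. If there is no solution, take $\gamma_r=\gamma_0$. In either case,

$$t_r^2\triangleq r^2-\psi_o'(\gamma_r)\ge0,\qquad(\gamma_r+\omega_-)t_r^2\le\epsilon/2.$$

Let $v_r$ be the ridge solution for $\phi(\gamma_r)$ and $\gamma_r$. Choose $g$ with $|g|=1$ orthogonal to $N_0$, $WN_0$, $A_0^TZ$ and all $v_r,Wv_r$. The number of constraints is bounded. So $g$ can be taken in the span of boundedly many bottom eigenvectors of $W$, and then $\langle g,Wg\rangle\to\omega_-$.

Put $f_r=v_r+t_rg$. By (7) and (9), $|f_r|\to r$ and

$$L_{\phi(\gamma_r)}(f_r)\le\psi_{\phi(\gamma_r)}(\gamma_r)-\gamma_rr^2+\epsilon/2+o(1).\tag{10}$$

*An almost invariant subspace.* Let $P_l$ be the spectral projection of $W$ onto $[l\eta,(l+1)\eta)$. Let $\mathcal K$ be spanned by the images under all $P_l$ of $N_0$, $WN_0$, $A_0^TZ$ and the $f_r$. It contains these vectors, and w.h.p. its dimension is bounded independently of $n$. It is invariant under $\sum_ll\eta P_l$, which is within $\eta$ of $W$ in operator norm.

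Hence, for bounded $f\in\mathcal K$ and $f^\perp\perp\mathcal K$, each loss under consideration satisfies

$$L(f+f^\perp)=L(f)+\langle f^\perp,Wf^\perp\rangle+O(\eta).\tag{11}$$

*Rotations.* Take an $\eta$-net of bounded size in the orthogonal group of $\mathcal K$, and extend its elements by the identity on $\mathcal K^\perp$. The indices $j$ enumerate the pairs formed by a radius $r$ and an element of the net. Repeat pairs if needed to make $K$ constant.

Given $e=f+f^\perp$, choose $r$ within $\eta$ of $|f|$, and then $O_j$ with $|O_jf-f_r|=O(\eta)$. Since $f$ is within $\eta$ of a vector of norm $r$, the ridge minimum in (7) gives

$$L_\phi(f)\ge\psi_\phi(\gamma_r)-\gamma_rr^2-O(\eta).$$

Combine this with (10) and (11). The terms $\gamma_rr^2$ and $\langle f^\perp,Wf^\perp\rangle$ cancel, which gives the first claim for small $\eta$. The second follows from (7) and $\langle N_0,O_je\rangle=\langle N_0,v_r\rangle+O(\eta)$. ∎

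Now let $R$ be an independent Haar orthogonal matrix, and set $A_j=A_0O_jR$ and $N_j=(O_jR)^TN_0$. For each $j$, the matrix $O_jR$ is Haar and independent of $(X,A_0,N_0,Z)$. Thus $(X,A_j,N_j,Z)$ has the law of $(X,A,N,Z)$. Put $e=R(u-X)$.

For part (a), take $A=A_0R$ and $Y=AX+\sigma Z$, and build the $j$-th system from $(X,A_j,N_j,Z)$. The two squared residuals are $L_o(e)$ and $L_{\phi_j}(O_je)$. Lemma 1, with $\phi=o$ and $\phi(\gamma)=(w(\gamma),\tau^2)$, and (9) give (5). Also,

$$|u-X|^2-|u-S_j|^2=2\sqrt{w_j}\langle N_0,O_je\rangle-w_j|N_0|^2.$$

Up to $O(\epsilon)$, this equals $2w_j(\delta-x(w_j))-w_j=\delta w_j+\tau^2-\sigma^2$. Rescaling $\epsilon$ proves (6).

For part (b), build $(A',Y')$ from $(X,A_0R,R^TN_0,Z)$, and let $Y_j=A_jX+\sigma Z$. Apply Lemma 1 with $\phi=(w,s)$ and $\phi(\gamma)=o$. The claim follows because $\psi_o-\psi_\phi\le c(w,s)$ by (8). ∎

## APPENDIX B
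## THE MATCHED PROBLEM

In this appendix the data follow $\mathsf M(w,s)$, with $w\ge0$, and

$$C_s(u)=\hat H_k(u)+|Y-Au|^2/(2s).$$

Write $i=i(w,s)$. The process $\mathbf S$ is stationary and ergodic, so $|S|^2$ is uniformly integrable.

We use the following *amplification* fact. For a deterministic nonempty set $\mathcal E\subset\{e:|e|^2\le T\}$, the Gaussian Poincaré inequality gives

$$\mathrm{Var}\Big(\inf_{e\in\mathcal E}|\sqrt sZ-Ae|\Big)\le(s+T)/n.\tag{12}$$

So an upper bound on this infimum that holds with probability bounded away from zero holds w.h.p. after an arbitrarily small increase, uniformly in $\mathcal E$.

**Lemma 2.** *For every $\epsilon>0$ there is $T$ such that, w.h.p., some $u\in\mathcal U_b^n$ satisfies*

$$\hat H_k(u)\le i+\epsilon,\qquad|Y-Au|^2\le\delta s+\epsilon,\qquad|u|^2\le T.$$

*Proof.* Fix $\eta>0$. Choose a scalar quantizer $q$ onto a finite set $\Gamma$ of dyadic rationals, with $\mathrm E(S_1-q(S_1))^2<\eta^2$. Then $\Gamma\subset\mathcal U_b$ for large $n$. Let $P$ be the law of $q(S^\ell)$, with support $\mathcal A$. Take $\ell$ so large that $H(P)/\ell$ exceeds the entropy rate of $q(\mathbf S)$ by at most $\eta$, and $\ln2+\ln(1+\ln|\mathcal A|)\le\eta\ell$.

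*The exponential race.* Let $E_a$, $a\in\mathcal A$, be independent unit exponentials. Let $\pi(a)$ be the rank of $E_a/P(a)$ in increasing order, and let $\nu$ be the law of the ranking $\pi$.

For any law $p$ on $\mathcal A$, the index $a^*=\arg\min_aE_a/p(a)$ has law $p$. Given $a^*=a$, the minimum $t$ is a unit exponential, and each other $E_{a'}$ is $tp(a')$ plus an independent unit exponential. Thus $a'$ precedes $a$ with conditional probability at most $tP(a')p(a)/P(a)$. It follows that $\mathrm E[\pi(a)\,|\,a^*=a]\le1+p(a)/P(a)$. By Jensen's inequality,

$$\mathrm E\ln\pi(a^*)\le\mathrm{KL}(p\|P)+\ln2.\tag{13}$$

*Blocks.* Divide $\{1,\dots,n\}$ into intervals indexed by pairs $(\pi,r)$, $0\le r<\ell$, of lengths $n\nu(\pi)/\ell+O(1)$. Tile interval $(\pi,r)$ with $\ell$-blocks that start at positions congruent to $r$ modulo $\ell$. Only $O(1)$ positions are left over. Let $z_{(j)}$ denote the $j$-th block of a sequence $z$, and let $\pi_j^\circ$ be the ranking that labels its interval.

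Call a pair $(z,(\pi_j))$ typical if the empirical law of $(z_{(j)},\pi_j)$ is close to $P\times\nu$, with a tolerance that tends to zero slowly enough. For each $r$, the block frequencies of $q(S)$ converge, by the ergodic theorem for the $\ell$-fold shift. Their limits average over $r$ to $P$. Hence $(q(S),(\pi_j^\circ))$ is typical w.h.p. So is $(q(S),(\pi_j))$ when the $\pi_j$ are drawn i.i.d. from $\nu$, independently of $S$.

*A short posterior sample.* Draw $V$ from the law of $q(S)$ given $(A,Y)$, one block at a time, using an independent race for each block. Draw the leftover symbols last. By (13) and the chain rule,

$$\mathrm E\sum_j\ln\pi_j(V_{(j)})\le\frac n\ell H(P)-H(q(S)|A,Y)+\eta n+O(1)\le n(i+3\eta)$$

for large $n$. By Markov's inequality, the sum is at most $n(i+4\eta)$ with probability bounded away from zero. Also, $(V,A,Y)$ has the law of $(q(S),A,Y)$, so $|Y-AV|\le\sqrt{\delta s}+O(\eta)$ w.h.p.

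The pair $(q(S),(\pi_j))$ is independent of $(A,Z)$. So there is a deterministic typical pair $(z,(\pi_j))$ for which, with probability bounded away from zero, some $u\in\Gamma^n$ with blocks in $\mathcal A$ satisfies

$$\sum_j\ln\pi_j(u_{(j)})\le n(i+4\eta),\qquad|\sqrt sZ+A(z-u)|\le\sqrt{\delta s}+O(\eta).\tag{14}$$

By (12), this holds w.h.p.

After a permutation of blocks, any two typical pairs agree outside $o(n)$ blocks. Permuting columns preserves the law of $A$. The exceptional blocks change the two left sides of (14) by $o(n)$ and $o(1)$. So, up to these errors, (14) holds w.h.p. for the pair $(q(S),(\pi_j^\circ))$. The resulting $u$ is bounded and has $|Y-Au|\le\sqrt{\delta s}+O(\eta)$.

*Its empirical entropy.* Fix $k_0$. All but $O(1)$ windows of length $k_0$ lie in the tiled part of one interval. Describe such a window by the interval's ranking, its phase, its at most $2\ell$ boundary symbols, and the ranks of its complete blocks. Give rank $l$ the probability $1/(l(1+\ln|\mathcal A|))$; these probabilities sum to at most one. This code shows that

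$$H(\hat p_{k_0})/k_0\le i+5\eta+O(1/k_0)+o(1).$$

Shortening the context increases conditional entropy. Since $k\to\infty$ and $k=o(n)$, the chain rule gives $\hat H_k(u)\le H(\hat p_{k_0})/k_0+o(1)$. Take $\eta$ small and then $k_0$ large. ∎

Let $p(Y|A)$ be the conditional density of the measurements, and put

$$F_n=-\tfrac1n\ln\big((2\pi s)^{m/2}p(Y|A)\big),\qquad\mathcal N_\epsilon=\{u\in\mathcal U_b^n:C_s(u)\le i+\delta/2+\epsilon\}.$$

Let $\mathrm P_u$ be the law of $(A,Y)$ when $Y=Au+\sqrt sZ$.

**Lemma 3.** *(a) Both $F_n$ and $\min C_s$ converge in probability to $i+\delta/2$.*

*(b) W.h.p., $\mathcal N_\epsilon$ has at most $e^{3\epsilon n}$ elements.*

*(c) If events $\mathcal B_u$ satisfy $\mathrm P_u(\mathcal B_u)\le e^{-4\epsilon n}$ for all $u$, then w.h.p. no $\mathcal B_u$ with $u\in\mathcal N_\epsilon$ occurs. In particular, for every $\eta>0$ and small enough $\epsilon$, w.h.p. $|Y-Au|^2$ is within $\eta$ of $\delta s$ on $\mathcal N_\epsilon$.*

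*Proof.* Let

$$\Omega(u)=e^{-n\hat H_k(u)}\frac{p(Y|A,u)}{p(Y|A)}=e^{n(F_n-C_s(u))}.$$

By (1) and a change of measure,

$$\mathrm E\sum_u\Omega(u)\mathbf 1_{\mathcal B_u}\le e^{o(n)}\max_u\mathrm P_u(\mathcal B_u).\tag{15}$$

Taking sure events gives $F_n\le\min C_s+o_P(1)$. Lemma 2 gives $\min C_s\le i+\delta/2+o_P(1)$. On the other hand, $\mathrm EF_n\to i+\delta/2$. By Jensen's inequality, $0\le F_n\le(|Y|^2+\|A\|^2\mathrm ES_1^2)/s$, so $F_n$ is uniformly integrable. These facts prove (a).

Consequently, $\Omega\ge e^{-2\epsilon n}$ on $\mathcal N_\epsilon$ w.h.p. Parts (b) and (c) follow from (15), Markov's inequality and the chi-square tail bound. ∎

We now vary the number of measurements $(a_l,y_l)$, where $a_l$ is the $l$-th row of the matrix. Let $\beta=1/s$, and let $\iota(\delta',\beta')$ be the limiting mutual information at ratio $\delta'$ and noise variance $1/\beta'$. Using the right derivative, define $\chi(\delta')$ by

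$$\tfrac12\ln(1+\beta\chi(\delta'))=\partial_\delta^+\iota(\delta',\beta).$$

This function is nonnegative, bounded, nonincreasing and right-continuous.

**Lemma 4.** *For $\delta',\eta>0$ there is $\epsilon>0$ with the following property. Let $j/n\to\delta'$, and let $\mathcal L$ be a list of at most $e^{\epsilon n}$ vectors determined by the first $j$ measurements. Then w.h.p. $|S-v|^2\ge\chi(\delta')-\eta$ for all $v\in\mathcal L$.*

*Proof.* We may assume that $\chi_0=\chi(\delta')-\eta$ is positive. Choose $t,\epsilon>0$ with

$$\iota(\delta'+t,\beta)-\iota(\delta',\beta)>\tfrac t2\ln(1+\beta\chi_0)+3\epsilon.$$

Take $\lfloor tn\rfloor$ further measurements $(A',Y')$. Let $Q$ be the uniform mixture of the densities $\mathcal N(A'v,(s+\chi_0)I)$ over $v\in\mathcal L$. On the event that some $v$ has $|S-v|^2\le\chi_0$, the law of large numbers gives

$$-\tfrac1n\ln Q(Y')\le\epsilon+\tfrac t2\ln(2\pi e(s+\chi_0))+o_P(1).$$

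Let $p'$ be the true density of $Y'$ given $A'$ and the earlier measurements. By Lemma 3(a),

$$-\tfrac1n\ln p'(Y')\to\iota(\delta'+t,\beta)-\iota(\delta',\beta)+\tfrac t2\ln(2\pi es).$$

Outside a set of vanishing probability, the event therefore forces $Q/p'\ge e^{\epsilon n}$. Since $\mathrm E[Q/p']=1$, its probability tends to zero. ∎

Let $\mu_j$ and $\Sigma_j$ be the posterior mean and covariance of $S$ after $j$ measurements.

**Lemma 5.** *Suppose that $\iota(\cdot,\beta)$ is differentiable at $\delta'$. There are indices $j$ with $j/n\to\delta'$ such that $|S-\mu_j|^2\to\chi(\delta')$ in $L^1$. Moreover, $\delta'\chi(\delta')/(2+2\beta\chi(\delta'))$ is a supergradient of $\iota(\delta',\cdot)$ at $\beta$.*

*Proof.* Put $a=a_{j+1}$. The best linear update of $\mu_j$ and the Cauchy–Schwarz inequality give

$$\mathrm E\operatorname{tr}\Sigma_j-\mathrm E\operatorname{tr}\Sigma_{j+1}\ge\mathrm E\frac{\|\Sigma_ja\|^2}{s+a^T\Sigma_ja}\ge\frac{2(\mathrm E\|\Sigma_j\|_F)^2}{\pi n(s+\mathrm ES_1^2)}.$$

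The left sides sum to $O(n)$. So some $j$ within $\sqrt n$ of $\delta'n$ has $\mathrm E\|\Sigma_j\|_F=o(n)$. For this $j$, two independent posterior draws $\Delta,\Delta'$ of $S-\mu_j$ satisfy $\mathrm E|\langle\Delta,\Delta'\rangle|\to0$.

Condition on the first $j$ measurements, and let $\Lambda_a$ be the law of $a^T\Delta$ given $a$. Its average $\bar\Lambda$ over $a$ is a mixture of the laws $\mathcal N(0,|\Delta|^2)$. The variance over $a$ of the characteristic function of $\Lambda_a$ at $t$ has expectation

$$\mathrm E\Big[e^{-t^2|\Delta-\Delta'|^2/2}-e^{-t^2(|\Delta|^2+|\Delta'|^2)/2}\Big]\le t^2\,\mathrm E|\langle\Delta,\Delta'\rangle|\to0.$$

Both laws have bounded expected second moment. Hence their Lévy distance tends to zero in probability.

Let $g(\beta')$ be the information gained from measurement $j+1$ when its noise variance is $1/\beta'$. The mutual information of a scalar Gaussian channel is concave in the input law. It is weakly continuous on each compact set of laws defined by a bound on the second moment [19], and it grows at most logarithmically in that moment. We may therefore replace $\Lambda_a$ by $\bar\Lambda$ at a cost of $o(1)$. With $V=|S-\mu_j|^2$, this gives

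$$\tfrac12\mathrm E\ln(1+\beta'V)-o(1)\le g(\beta')\le\tfrac12\ln(1+\beta'\mathrm EV).\tag{16}$$

Concavity in the number of measurements gives $g(\beta)\to\frac12\ln(1+\beta\chi(\delta'))$. Lemma 4 gives $V\ge\chi(\delta')-o_P(1)$. The left inequality of (16) then forces $V\to\chi(\delta')$ in probability, and in $L^1$ by uniform integrability.

Now (16) shows that $g(\beta')\to\frac12\ln(1+\beta'\chi(\delta'))$ for every $\beta'$. Since $g$ is concave, its derivative converges too. By the I-MMSE formula and symmetry of the rows, the total information in $j+1$ measurements has derivative $(j+1)g'(\beta)$ at $\beta$. A limit of derivatives of concave functions is a supergradient of their limit. This proves the last claim. ∎

**Proposition 1.** *Suppose that $i(w,\cdot)$ is differentiable at $s$. Then the MMSE of $S$ converges to $\chi=\chi(\delta)$, and*

$$\partial_si(w,s)=-\frac{\delta\chi}{2s(s+\chi)}.\tag{17}$$

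*For every $\eta>0$ there is $\epsilon>0$ such that, w.h.p., $|u-S|^2$ is within $\eta$ of $2\chi$ for all $u\in\mathcal N_\epsilon$.*

The factor two is the one anticipated in [3].

*Proof.* Let $\delta'\to\delta$ from either side, through points of differentiability. The supergradients in Lemma 5 converge to the unique supergradient of $\iota(\delta,\cdot)$ at $\beta$. Thus $\chi(\cdot)$ is continuous at $\delta$, and (17) holds. The MMSE converges by Lemma 5, since it is monotone in the number of measurements.

Choose such a $\delta'<\delta$ with $\chi(\delta')\le\chi+\eta$, and let $\mu=\mu_j$ be as in Lemma 5. Consider the average of $(y_l-a_l^T\mu)^2$ over $j<l\le m$. Under the true law, it converges to $s+\chi(\delta')$. Under $\mathrm P_u$, it equals $s+|u-\mu|^2$ times a normalized chi-square variable with $m-j$ degrees of freedom. By Lemma 3(c), for small $\epsilon$, w.h.p.

$$|u-\mu|^2=\chi+O(\eta)\qquad\text{for all }u\in\mathcal N_\epsilon.$$

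Next apply Lemma 4 at ratio $\delta$ to the list $\{\mu\pm\sqrt\eta\,(u-\mu):u\in\mathcal N_\epsilon\}$. By Lemma 3(b), this list is w.h.p. short enough when $\epsilon$ is small. We obtain

$$|S-\mu|^2-2\sqrt\eta\,|\langle S-\mu,u-\mu\rangle|+\eta|u-\mu|^2\ge\chi-\eta.$$

Hence the inner product is $O(\sqrt\eta)$, and $|u-S|^2=2\chi+O(\sqrt\eta)$. Since $\eta$ was arbitrary, the claim follows. ∎

## APPENDIX C
## PROOF OF THEOREM 2

*The minimizers.* The function $G(w)$ is continuous. As $w\to0$, $c(w)\to\infty$. As $w\to\infty$,

$$i(w)\ge\tfrac12\int\ln(1+w\omega/\tau^2)\,\rho(d\omega)\to\infty.$$

So $\mathcal W$ is nonempty and compact. Write $G^*=\min_wG(w)$.

Up to a term independent of $w$, $G(w)=G_0(w)+a/w$, where $a=(\sigma^2-\tau^2)^2/(8\tau^2)$ and $G_0$ does not involve $\sigma$. The minimum of $G_0(w)+a/w$ is concave in $a$, and $1/w$ is a supergradient for each minimizer $w$. The minimizer is therefore unique for all but countably many $\sigma$.

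*Upper bound.* Fix any $w,s,\epsilon>0$. By Lemma 2 and Theorem 4(b), for some $T$, w.h.p. one of $K$ copies of $\mathsf M(0,\sigma^2)$ admits $u\in\mathcal U_b^n$ with

$$\hat H_k(u)\le i(w,s)+\epsilon,\quad|u-X|^2\le T,\quad|Y_j-A_ju|^2\le\delta s+c(w,s)+2\epsilon.$$

Given $X$, these $K$ events have the same probability. That probability is therefore at least $1/(2K)$ w.h.p. Applying (12) conditionally on $X$ gives

$$\min C\le G(w,s)+o_P(1)\qquad\text{for all }w,s>0.\tag{18}$$

*Boundedness of the estimate.* By (18), $C(\hat X)\le B\triangleq G^*+1$ w.h.p. By (1), at most $e^{(B+1)n}$ sequences have $\hat H_k\le B$. For a fixed $u$ and given $X$, the residual $Y-Au$ has i.i.d. $\mathcal N(0,\sigma^2+|u-X|^2)$ entries. If $|u-X|^2>T$, then

$$\mathrm P\big(|Y-Au|^2\le2\tau^2B\,\big|\,X\big)\le\Big(\frac{2e\tau^2Bn}{Tm}\Big)^{m/2}.$$

A union bound shows that $|\hat X-X|^2\le T$ w.h.p. for a large constant $T$, which we now fix.

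*Lower bound.* Apply Theorem 4(a), and let $C^{(j)}$ be the cost (2) in the $j$-th system. Its weight is matched to that system. By (5) and Lemma 3(a), w.h.p. the index $j$ assigned to $\hat X$ satisfies

$$G(w_j)-\epsilon\le C^{(j)}(\hat X)+\frac{c(w_j)}{2\tau^2}\le C(\hat X)+\frac\epsilon{2\tau^2}.$$

Together with (18), this proves $C(\hat X)\to G^*$ in probability. It also gives

$$G(w_j)\le G^*+O(\epsilon),\qquad C^{(j)}(\hat X)=i(w_j)+\delta/2+O(\epsilon),\tag{19}$$

with constants that depend only on $\tau$.

*Differentiability at a minimizer.* Let $w\in\mathcal W$. By (18), $G(w,s)\ge G^*$ for all $s$, with equality at $s=\tau^2$. Thus $i(w,\cdot)$ has a smooth minorant that touches it at $\tau^2$. Being concave in $1/s$, it is differentiable there. Since $\partial_sc=-x$, its derivative is $(x(w)-\delta)/(2\tau^2)$.

Proposition 1 therefore applies to $\mathsf M(w,\tau^2)$. Writing $\chi_w$ for its MMSE, (17) yields

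$$x(w)=\frac{\delta\tau^2}{\tau^2+\chi_w}>0,\qquad\chi_w=\tau^2\Big(\frac\delta{x(w)}-1\Big).\tag{20}$$

*The error.* Fix $\eta>0$. For each $w\in\mathcal W$, choose $\epsilon_w\le\eta$ small enough for Proposition 1 and Lemma 3(c) in $\mathsf M(w,\tau^2)$.

In the $j$-th system of Appendix A, we can replace $w_j$ by $w$ while keeping $A_j$, $N_j$ and $Z$. This gives a system with law $\mathsf M(w,\tau^2)$. W.h.p. it moves $S_j$ and $Y_j$ by $O(|\sqrt{w_j}-\sqrt w|)$ in $|\cdot|$. Hence $w$ has an open neighborhood such that, for $w_j$ in it, the replacement changes each of

$$C^{(j)}(u),\quad|u-S_j|^2,\quad i(w_j),\quad\delta w_j$$

by less than $\epsilon_w/3$, uniformly over $|u-X|^2\le T$.

Cover $\mathcal W$ by finitely many of these neighborhoods, and only then choose $\epsilon$. If $\epsilon$ is small, (19) places $w_j$ in one of them, say that of $w$. It also places $\hat X$ in the set $\mathcal N_{\epsilon_w}$ of the modified system. There are finitely many modified systems, so Proposition 1 and Lemma 3 hold w.h.p. for all of them at once. By (6) and (20),

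$$|\hat X-X|^2=2\chi_w+\delta w+\tau^2-\sigma^2+O(\eta)=D(w)+O(\eta).$$

In the modified system, the squared residual of $\hat X$ is $\delta\tau^2+O(\eta)$. By (19), $\hat H_k(\hat X)=i(w)+O(\eta)$. Finally, $C(\hat X)\to G^*=G(w)$ gives $|Y-A\hat X|^2=\delta\tau^2+c(w)+O(\eta)$. The only property of $\hat X$ used was $C(\hat X)-\min C\to0$. ∎

## APPENDIX D
## PROOF OF THEOREM 3

Let $J(v)=I(X_1;X_1+\sqrt vN_1)$. By [16], $dJ/d\ln v=-\mathrm{mmse}(v)/(2v)$. Hence, as $\sigma\to0$,

$$J_\sigma(v)\triangleq J(\sigma^2v)-J(\sigma^2)\to-\tfrac d2\ln v$$

locally uniformly. Fix $d'$ with $d<d'<\min(\delta,1)$. Since $J$ is nonnegative and decreasing, we also have

$$J_\sigma(v)\ge-\tfrac{d'}2(\ln v)_+-O(1),\tag{21}$$

uniformly in $v$ and in small $\sigma$.

*Part (a).* Measure $w$ and $t$ in units of $\sigma^2$. Put $v=w+t$ and $x=(1-\kappa-(1-\delta)w)/(2w)$. Up to a constant, $\Psi$ equals

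$$J_\sigma(v)+\frac12\ln\frac vt+\frac\delta2\ln t+\frac\kappa{2t}+\frac{wx^2}{2\kappa}.$$

By (21) and $(\ln v)_+\le\ln(v/t)+(\ln t)_+$, its minimizers stay in a compact subset of $(0,\infty)^2$. Their limit points minimize the same expression with $J_\sigma(v)$ replaced by $-\frac d2\ln v$. Setting both partial derivatives of that expression to zero gives

$$\frac{\kappa(1-d)}v=x(1-\delta+x)=\frac\kappa t\Big(1-\delta+\frac\kappa t\Big).$$

We have $1-\delta+2x=(1-\kappa)/w>0$. The display also gives $1-\delta+2\kappa/t>0$. The map $z\mapsto z(1-\delta+z)$ is increasing where $1-\delta+2z>0$, so $x=\kappa/t$.

Put $\theta=w/v$. The display now gives $x=\delta-d-(1-d)\theta$, so $0<\theta<\min(1,r)$. Adding the identities

$$\kappa=(1-\theta)vx,\qquad1-\kappa=\theta v(1-\delta+2x)$$

yields $1/v=\delta-d-(1-d)\theta^2$. The first identity then becomes the quadratic equation of the theorem. The difference of its two sides is strictly convex, positive at zero and nonpositive at $\min(1,r)$. So its root in the open interval is unique.

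At this point, (3) becomes

$$D/\sigma^2=2t(\delta-x)+w\big(2(\delta-x)-1\big)=v\big(2d+(1-2d)\theta\big)=\zeta(\kappa).$$

Theorem 2 proves part (a). The numerator of (4) equals $2d(1-\theta)+\theta>d$, and its denominator is less than $\delta-d$. Hence $\zeta(\kappa)>d/(\delta-d)$.

*Part (b).* Apply Appendix B to $\mathsf M(0,\sigma^2)$, and write $i=i(0,\sigma^2)$. Lemmas 2 and 3(a) give

$$C(\hat X)\le i+\frac{\delta\sigma^2}{2\tau^2}+o_P(1),\qquad C_{\sigma^2}(\hat X)\ge i+\frac\delta2-o_P(1).$$

For $\tau>\sigma$, subtracting shows that

$$|Y-A\hat X|^2\ge\delta\sigma^2-o_P(1).\tag{22}$$

For $\tau=\sigma$, (22) follows from Lemma 3(c).

Let $\mu=\mathrm E[X|A,Y]$. By (21) and the limit of $J_\sigma$, every minimizer $t$ in Theorem 1, with $w=0$ and $s=\sigma^2$, satisfies $t/\sigma^2\to1/(\delta-d)$. By the envelope theorem, the one-sided derivatives of $\iota$ in $\delta$ have the form $\frac12\ln(\delta t/\sigma^2)$ for such minimizers. Those in $\beta$ have the form $\frac12(\delta\sigma^2-\sigma^4/t)$. Lemma 5 and the I-MMSE formula therefore give

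$$\frac{\mathrm E|X-\mu|^2}{\sigma^2}\to\frac d{\delta-d},\qquad\frac{\mathrm E|A(X-\mu)|^2}{\sigma^2}\to d.$$

Here we first take the upper or lower limit in $n$, and then let $\sigma\to0$. By orthogonality, $\mathrm E|Y-A\mu|^2/\sigma^2\to\delta-d$ in the same sense.

Since $\|A\|\to1+\sqrt\delta$, (22) and Minkowski's inequality imply

$$(1+\sqrt\delta)\big(\mathrm E|\hat X-\mu|^2\big)^{1/2}\ge\sigma\big(\sqrt\delta-\sqrt{\delta-d}-o(1)\big).$$

The identity $\mathrm E|\hat X-X|^2=\mathrm E|X-\mu|^2+\mathrm E|\hat X-\mu|^2$ completes the proof. ∎

## REFERENCES

[1] S. Jalali and H. V. Poor, "Minimum entropy pursuit: Noise analysis," in *Proc. IEEE ICASSP*, 2017.

[2] S. Jalali and H. V. Poor, "Universal compressed sensing," arXiv:1406.7807.

[3] J. Zhu, D. Baron, and M. F. Duarte, "Recovery from linear measurements with complexity-matching universal signal estimation," *IEEE Trans. Signal Process.*, vol. 63, no. 6, 2015.

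[4] D. Donoho, "The Kolmogorov sampler," Tech. Rep. 2002-04, Stanford University, 2002.

[5] D. Song, A. Özgür, and T. Weissman, "The performance of compression-based denoisers," arXiv:2512.14539.

[6] C. Thrampoulidis, E. Abbasi, and B. Hassibi, "Precise error analysis of regularized M-estimators in high dimensions," *IEEE Trans. Inf. Theory*, vol. 64, no. 8, 2018.

[7] G. Reeves and H. D. Pfister, "The replica-symmetric prediction for compressed sensing with Gaussian matrices is exact," arXiv:1607.02524.

[8] J. Barbier, F. Krzakala, N. Macris, L. Miolane, and L. Zdeborová, "Optimal errors and phase transitions in high-dimensional generalized linear models," *Proc. Natl. Acad. Sci.*, vol. 116, no. 12, 2019.

[9] J. Barbier, W.-K. Chen, D. Panchenko, and M. Sáenz, "Performance of Bayesian linear regression in a model with mismatch," arXiv:2107.06936.

[10] F. Camilli, P. Contucci, F. Gerace, and E. Mingione, "Free energy of single-layer neural networks: General bounds beyond convexity and an exact Gaussian-mixture formula," arXiv:2612.04281.

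[11] N. S. Manoj and N. Srebro, "Interpolation learning with minimum description length," arXiv:2302.07263.

[12] X. Zhu and N. Srebro, "Quantifying overfitting along the regularization path for two-part-code MDL in supervised classification," arXiv:2503.02110.

[13] E. Arias-Castro and Y. C. Eldar, "Noise folding in compressed sensing," *IEEE Signal Process. Lett.*, vol. 18, no. 8, 2011.

[14] D. Belius and N. Kistler, "The TAP–Plefka variational principle for the spherical SK model," *Commun. Math. Phys.*, vol. 367, 2019.

[15] C. T. Li and A. El Gamal, "Strong functional representation lemma and applications to coding theorems," *IEEE Trans. Inf. Theory*, vol. 64, no. 11, 2018.

[16] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, no. 4, 2005.

[17] Y. Wu and S. Verdú, "MMSE dimension," *IEEE Trans. Inf. Theory*, vol. 57, no. 8, 2011.

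[18] Y. Wu and S. Verdú, "Optimal phase transitions in compressed sensing," *IEEE Trans. Inf. Theory*, vol. 58, no. 10, 2012.

[19] Y. Wu and S. Verdú, "Functional properties of minimum mean-square error and mutual information," *IEEE Trans. Inf. Theory*, vol. 58, no. 3, 2012.

[20] Z. Bai and J. W. Silverstein, *Spectral Analysis of Large Dimensional Random Matrices*, 2nd ed., Springer, 2010.
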